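# Worst-Case Shock Propagation via Default Sets and Rankings in Financial Networks

Claude

*Autonomous unpublished manuscript*

We study the largest total shock that can reach a target bank in the Eisenberg-Noe model when the interbank network is only partly observed. Ahn, Chen, and Kim express this quantity as a mixed-integer linear program with up to $m(m-1)$ binary variables, where $m$ is the number of non-target banks. We give an exact program with $m$ binary variables that also allows arbitrary linear constraints on each bank's own liabilities. For their uncertainty sets, we further show that it is enough to clear $N$ networks, where $N$ depends only on which liabilities are observed. This gives polynomial-time algorithms when the information consists of complete reports from some banks, or of a bounded number of exposures per creditor. The dependence on $N$ is nearly optimal. Every pattern of observations can be extended by fully reporting banks, and supplied with data, so that any linear formulation with a shock-independent feasible set needs $N^{1-o(1)}$ inequalities. A class of patterns closed under such extensions has polynomial-size linear formulations if and only if $N$ is polynomially bounded.

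*Key words:* Financial network; Robust optimization; Information uncertainty; Extended formulations

## 1. Introduction

A bank can fail because of losses that began at institutions with which it never traded. To assess this risk, a supervisor needs a model of how losses travel and data on who owes what to whom. The clearing mechanism of Eisenberg and Noe (2001) supplies the model, but the data are usually incomplete.

One response is to estimate the missing liabilities (Upper and Worms 2004, Gandy and Veraart 2017). Another is to bound their effect. Glasserman and Young (2015) bound contagion using bank-level data, and Feinstein et al. (2018) study how clearing payments respond to perturbations of the network. A separate line of work takes the network as given. There, Ararat and Meimanjan (2023) compute systemic risk measures by integer programming, and Calafiore et al. (2026) maximize losses over uncertain asset prices.

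Ahn, Chen, and Kim (2023), hereafter ACK, determine the exact worst case over unknown networks. They assume that each bank's total interbank liabilities are known, that some individual liabilities are known, and that some others have known lower bounds. Their Theorem 1 expresses the worst-case total shock to a target bank as a mixed-integer linear program (MILP). To our knowledge, it remains the best exact method for this problem.

With $m$ non-target banks, that program has up to $m(m-1)$ binary variables and $(m-1)^m$ feasible binary assignments. ACK reduce it to a linear program or a formula in several cases where liabilities to the target are unobserved. Their reductions do not cover the two kinds of information they recommend most, namely reports from the target banks and reports of large exposures. We strengthen their theorem in three ways.

1. **One binary variable per bank.** We give an exact MILP with $m$ binary variables for every polyhedral uncertainty set that constrains each debtor separately (Theorem 1). This class contains the sets of ACK and also permits upper bounds on exposures. Only the $m_0$ banks that withstand their own direct shocks need a binary variable.

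2. **Polynomial cases without integer variables.** For the sets of ACK, it suffices to clear the $N$ networks induced by rankings of the banks, or to solve one linear program with $(2m+1)N$ inequalities (Theorem 2).

   (a) If the information consists of complete reports from an arbitrary set of banks, then $N\le m^2$.

   (b) If the reporting banks are exactly the targets, a closed formula takes $O(m^2)$ operations.

   (c) If at most $d$ exposures of each creditor are known, then $N\le m^{d+2}$.

3. **Matching lower bounds.** For every pattern of observations, there is an extension by fully reporting banks, with suitable data, on which all shock-independent linear formulations need $N^{1-o(1)}$ inequalities (Theorem 3). This requires no complexity assumption. Under the strong exponential time hypothesis, the count $m_0$ cannot be reduced by a constant factor in any efficiently constructible MILP (Proposition 1).

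Rankings are a known device for Markov chains with uncertain or controlled rows. They underlie the order-maximizing models of Givan et al. (2000) and the "master page" theorem of Fercoq et al. (2013). In those problems, one dynamic program finds the right ranking. Here banks absorb losses, so the ranking depends on the shock and the general problem is NP-hard. Our lower bound uses a matrix of Kwan et al. (2022) and the method of Yannakakis (1991). The new step is to embed that matrix in an arbitrary pattern of observations.

Section 2 sets up the problem, and Section 3 describes shock propagation in a worst-case network. Section 4 contains the new formulations and their applications, Section 5 the lower bounds, and Section 6 some open questions. Proofs are collected in the supplement.

## 2. Problem Formulation

Vectors are written in bold, and inequalities and positive parts are taken entrywise. We write $\mathbf v_S$ for a subvector, $\mathbf A_S$ for a principal submatrix, and $\mathbf 1_S$ for the indicator vector of $S$.

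### 2.1. The Model and Its Assumptions

There are $n$ banks. Bank $j$ has external assets $c_j$ and total liabilities $\bar p_j$, including those to outside creditors. It owes the fraction $a_{jk}$ of this total to bank $k$, with $a_{jj}=0$. Put $\mathbf A=(a_{jk})$ and $\beta_j=\sum_k a_{jk}$. The net worth of bank $j$ is $w_j=c_j+\sum_k\bar p_ka_{kj}-\bar p_j$.

Let $\eta\ge0$ be the bankruptcy cost multiplier, and put $g=1+\eta$. After a shock $\mathbf x$ to external assets, the clearing payments satisfy

$$p_j=\min\Big\{\bar p_j,\ \Big(g\Big(c_j-x_j+\sum_kp_ka_{kj}\Big)-\eta\bar p_j\Big)^+\Big\}.$$

We keep the standing conditions of ACK.

ASSUMPTION 1. *(a) $0<w_j\le c_j$ for all $j$. (b) The network is connected when directions are ignored. (c) $\gamma:=g\max_j\beta_j<1$. (d) $0\le x_j\le c_j-\eta\bar p_j/g$ for all $j$.*

Let $\mathcal T$ be the set of target banks, let $\mathcal V$ be its complement, and assume $m=|\mathcal V|\ge2$. The vector of excess shocks is $\mathbf e=\mathbf x_{\mathcal V}-\mathbf w_{\mathcal V}$. The indirect shock to $i\in\mathcal T$ is

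$$\phi_i(\mathbf e;\mathbf A)=\max\Big\{\mathbf e^\top\boldsymbol\zeta\ \Big|\ 0\le\zeta_j\le g\Big(a_{ji}+\sum_{k\in\mathcal V}a_{jk}\zeta_k\Big)\ \ \forall j\in\mathcal V\Big\}.\tag{1}$$

By Lemma 1 and equation (7) of ACK, no target defaults if and only if $x_i+\phi_i(\mathbf e;\mathbf A)\le w_i$ for all $i\in\mathcal T$. We fix $i$ and write $\phi$ for $\phi_i$.

### 2.2. The Worst-Case Problem

Hold $\bar{\mathbf p}$, $\mathbf w$, and $\boldsymbol\beta$ fixed, and let $\mathbf A$ range over an uncertainty set $\mathcal A$. The worst-case total shock is

$$\overline\Phi_i(\mathbf x)=x_i+\bar\phi(\mathbf e),\qquad \bar\phi(\mathbf e)=\max_{\mathbf A\in\mathcal A}\phi(\mathbf e;\mathbf A).\tag{2}$$

ACK estimate worst-case default probabilities and risk capital by evaluating (2) at simulated shocks.

We call $\mathcal A$ *row-wise* if its rows range independently over nonempty compact sets

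$$\mathcal A_j\subset\{\mathbf a\in\mathbb R^n_+\mid a_j=0,\ \mathbf 1^\top\mathbf a=\beta_j\}.$$

ACK treat the special case

$$\mathcal A=\big\{\mathbf A\ge0\ \big|\ \mathbf A\mathbf 1=\boldsymbol\beta,\ \ a_{jk}=\ell_{jk}\text{ on }\mathcal K,\ \ a_{jk}\ge\ell_{jk}\text{ on }\widetilde{\mathcal K}\big\}.\tag{3}$$

Here $\mathcal K$ is the set of known entries and contains the diagonal. The disjoint set $\widetilde{\mathcal K}$ indexes the positive lower bounds. We put $\ell_{jk}=0$ elsewhere and call $\tilde\beta_j=\beta_j-\sum_k\ell_{jk}$ the *residual* of bank $j$.[1] The tuple $(n,\mathcal T,i,\mathcal K,\widetilde{\mathcal K})$ is the *information pattern*. It records what is observed but no amounts.

EXAMPLE 1. Let $n=4$, $\mathcal T=\{4\}$, and $\eta=0$. The only interbank liabilities are $a_{24}=1/2$, $a_{34}=1/4$, and $a_{12}+a_{13}=1/2$, where the last split is unknown. Take $\mathbf e=(t,-1,0)^\top$ with $t>0$. The indirect shock is convex in the split, so

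$$\bar\phi(\mathbf e)=\max\{(t/4-1/2)^+,\ t/8\}.$$

For $t<4$, the worst network sends the loss through bank 3, which has no capital left. For $t>4$, it uses bank 2, which transmits more once its capital is exhausted.

## 3. Shock Propagation in a Worst-Case Network

For $S\subset\mathcal V$, let $\boldsymbol\zeta(\mathbf A,S)$ be the vector that vanishes outside $S$ and makes the upper constraints in (1) tight on $S$. It is well defined and feasible, because $\mathbf I-g\mathbf A_S$ has a nonnegative inverse. The first lemma collects standard facts about a known network.

LEMMA 1. *The equation*

$$\mathbf s=(\mathbf e+g\mathbf A_{\mathcal V}^\top\mathbf s)^+\tag{4}$$

*has a unique solution, computable in $O(m^3)$ arithmetic operations. With $S=\{j\mid s_j>0\}$,*

$$\phi(\mathbf e;\mathbf A)=g\sum_{j\in\mathcal V}a_{ji}s_j=\mathbf e^\top\boldsymbol\zeta(\mathbf A,S).$$

We call $S$ the *default set*, since $gs_j$ is the payment shortfall of bank $j$ when the targets pay in full.

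Now let $\mathcal A$ be row-wise. Extend $\boldsymbol\zeta\in\mathbb R^{\mathcal V}$ to $\hat{\boldsymbol\zeta}\in\mathbb R^n$ by assigning 1 to bank $i$ and 0 to the other targets. Put

$$h_j(\boldsymbol\zeta)=g\max_{\mathbf a\in\mathcal A_j}\mathbf a^\top\hat{\boldsymbol\zeta}.$$

Let $H_S(\boldsymbol\zeta)$ have entries $h_j(\boldsymbol\zeta)$ on $S$ and zero elsewhere. The map $H_S$ is monotone, is a $\gamma$-contraction in the maximum norm, and preserves $[0,\gamma]^{\mathcal V}$. Denote its unique fixed point by $\boldsymbol\zeta^S$. This vector does not depend on the shock.

LEMMA 2. *Let $\mathcal A$ be row-wise. If $\mathbf A$ attains the maximum in (2) and has default set $S$, then $\boldsymbol\zeta(\mathbf A,S)=\boldsymbol\zeta^S$.*

Thus, given its default set, a worst-case network maximizes the impact of every defaulting bank at once. This holds even for banks whose coefficients $e_j$ in (1) are negative.

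## 4. Robust Quantification of Total Shocks

### 4.1. Main Results

By Lemma 2, the default set is the only discrete choice that has to be made.

THEOREM 1. *Let Assumption 1 hold and let $\mathcal A$ be row-wise.*

*(a) We have $\overline\Phi_i(\mathbf x)=x_i+\max_{S\subset\mathcal V}\mathbf e^\top\boldsymbol\zeta^S$. Some maximizing set contains every $j\in\mathcal V$ with $x_j>w_j$.*

*(b) If each $\mathcal A_j$ is a polytope $\{\mathbf a\mid\mathbf G_j\mathbf a\le\mathbf d_j\}$, then $\overline\Phi_i(\mathbf x)$ is the optimal value of*

$$\begin{aligned}
\max\quad&x_i+\mathbf e^\top\boldsymbol\zeta\\
\text{s.t.}\quad&\zeta_j\ge0,\quad \zeta_j\ge g\,\mathbf d_j^\top\boldsymbol\lambda_j-(1-z_j),\quad \mathbf G_j^\top\boldsymbol\lambda_j=\hat{\boldsymbol\zeta},\quad\boldsymbol\lambda_j\ge\mathbf 0,&&j\in\mathcal V,\\
&\mathbf G_j\mathbf f_j\le u_j\mathbf d_j,\quad 0\le u_j\le\frac{mz_j}{1-\gamma},\quad u_j\le1+g\sum_{k\in\mathcal V}f_{kj},&&j\in\mathcal V,\\
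&\sum_{j\in\mathcal V}\zeta_j\le g\sum_{j\in\mathcal V}f_{ji},\qquad\mathbf z\in\{0,1\}^{\mathcal V},
\end{aligned}\tag{5}$$

*where $\mathbf f_j=(f_{j1},\dots,f_{jn})^\top$. One may fix $z_j=1$ whenever $x_j>w_j$, which leaves $m_0=|\{j\in\mathcal V\mid x_j\le w_j\}|$ binary variables.*

For $\mathbf z=\mathbf 1_S$, the constraints of (5) are the usual primal-dual optimality conditions of a Markov decision problem on $S$, and they force $\boldsymbol\zeta=\boldsymbol\zeta^S$. The variables $\mathbf f_j$ are occupation measures, as in Fercoq et al. (2013). In particular, $2^{m_0}$ linear programs always suffice to compute (2).

For the sets (3), the pattern often leaves far fewer choices. Let $U_j=\{k\mid(j,k)\notin\mathcal K\}$ and $W_j=U_j\cap\mathcal V$, and put

$$\mathcal R=\{j\in\mathcal V\mid i\notin U_j,\ W_j\ne\emptyset\}.$$

A *routing* $\sigma$ selects a bank $\sigma(j)\in W_j$ for each $j\in\mathcal R$. Routings are exactly the feasible binary assignments in the program of ACK. The network $\mathbf A^\sigma\in\mathcal A$ is obtained from $(\ell_{jk})$ by adding each residual $\tilde\beta_j$ to one entry of row $j$. That entry is in column $\sigma(j)$ if $j\in\mathcal R$, in column $i$ if $i\in U_j$, and in a fixed column of $U_j$ otherwise. If $U_j$ is empty, the residual is zero.

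A routing is *ranked* if there is one linear order on $\mathcal V$ in which $\sigma(j)$ is the first member of $W_j$ for every $j\in\mathcal R$. Let $\Sigma$ be the set of ranked routings and put $N=|\Sigma|$. This number depends only on the pattern.[2]

THEOREM 2. *Let Assumption 1 hold and let $\mathcal A$ have the form (3). Then*

$$\overline\Phi_i(\mathbf x)=x_i+\max_{\sigma\in\Sigma}\phi(\mathbf e;\mathbf A^\sigma).$$

*This value and a worst-case network can be computed in $O(Nn^3)$ arithmetic operations. Moreover, $\bar\phi(\mathbf e)$ is the maximum of $\mathbf e^\top\boldsymbol\zeta$ subject to*

$$\begin{gathered}
\boldsymbol\zeta=\sum_{\sigma\in\Sigma}\boldsymbol\xi^\sigma,\qquad\sum_{\sigma\in\Sigma}\mu_\sigma=1,\qquad\boldsymbol\mu\ge\mathbf 0,\\
0\le\xi_j^\sigma\le g\Big(\mu_\sigma a^\sigma_{ji}+\sum_{k\in\mathcal V}a^\sigma_{jk}\xi^\sigma_k\Big)\qquad(j\in\mathcal V,\ \sigma\in\Sigma),
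\end{gathered}\tag{6}$$

*which is a linear program with $(2m+1)N$ inequalities.*

The cases that ACK solve without integer variables all have $\mathcal R=\emptyset$, so that $N=1$. To bound $N$ in other cases, call a known entry $(j,l)$ *interior* if $j\in\mathcal R$, $l\in\bigcup_{k\in\mathcal R}W_k$, and $j\ne l$.

COROLLARY 1. *The number $N$ in Theorem 2 satisfies the following bounds.*

*(a) If each column has at most $d$ interior entries, then $N\le m^{d+2}$.*

*(b) If each row has at most $d$ interior entries, then $N\le3(d+1)!\,m^2$.*

*(c) If there are at most $d$ interior entries in all, then $N\le m^{\sqrt{2d}+2}$.*

*(d) If the off-diagonal entries of $\mathcal V\times\mathcal V$ are known independently with a fixed probability $\pi\in(0,1)$, then $N\le m^{O(\log m)}$ with probability tending to one as $m\to\infty$.*

### 4.2. Applications to Specific Network Information

**Reports from several banks.** Suppose that some banks disclose all their claims and liabilities, and that no other off-diagonal entry is known. A reporting bank belongs neither to $\mathcal R$ nor to any $W_j$, so there are no interior entries. Hence $N\le m^2$, and (2) takes $O(n^5)$ operations whichever banks report.

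**Reports from the target banks.** Suppose that the reporting banks are exactly the targets and that $\widetilde{\mathcal K}=\emptyset$. Let $k$ and $l$ be the first two banks in a ranking. Every other non-target bank sends its residual to $k$, while $k$ and $l$ send theirs to each other. Thus $s_j=e_j^+$ for $j\ne k,l$. Write

$$\alpha_j=ga_{ji},\qquad\kappa_j=g\tilde\beta_j,\qquad E_{kl}=e_k+\sum_{j\ne k,l}\kappa_je_j^+,$$

with all indices in $\mathcal V$. Lemma 1, applied to the four possible default sets within $\{k,l\}$, gives

$$\bar\phi(\mathbf e)=\max_{k\ne l}\Bigg[\sum_{j\ne k,l}\alpha_je_j^++\max\Big\{0,\ \alpha_kE_{kl},\ \alpha_le_l,\ \frac{(\alpha_k+\kappa_k\alpha_l)E_{kl}+(\alpha_l+\kappa_l\alpha_k)e_l}{1-\kappa_k\kappa_l}\Big\}\Bigg].\tag{7}$$

After two sums are precomputed, this takes $O(m^2)$ operations. In the 80-bank study of ACK, $m=65$. Their program then has 4,160 binary variables, whereas (7) compares 4,160 explicit numbers.

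**Large exposures.** ACK model this case by letting the known off-diagonal entries be the exposures of at least 10% of the creditor's capital. If each non-target bank's interbank assets are at most $\Lambda$ times its capital, it has at most $10\Lambda$ such exposures. Then $N\le m^{10\Lambda+2}$, which is polynomial for fixed $\Lambda$.

The reports also show that every unreported exposure satisfies $a_{jk}\le0.1w_k/\bar p_j$. These upper bounds lie outside the form (3). They are row-wise, so Theorem 1 incorporates them exactly.

**Link information.** Here the known entries are zeros, and all other entries have a common lower bound $\epsilon>0$. This case is hard. The strong exponential time hypothesis (SETH) states that for every $\varepsilon>0$ there is a $k$ such that no bounded-error randomized algorithm solves $k$-SAT on $r$ variables in time $O(2^{(1-\varepsilon)r})$.

PROPOSITION 1. *Fix a rational $\eta\ge0$. Under link information with one target, deciding whether $\overline\Phi_i(\mathbf x)>w_i$ is NP-hard, even if each bank owes at most two banks. Without the last restriction, SETH rules out running time $2^{(1-\varepsilon)m_0}$ times a polynomial in the input length, for every $\varepsilon>0$.*

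Under SETH, therefore, no MILP constructible in polynomial time can always solve the problem with $(1-\varepsilon)m_0$ binary variables and no other integer variables.

## 5. Lower Bounds for Every Information Pattern

A *formulation* of $\bar\phi$ is a set $\mathcal F$ of points $(\boldsymbol\zeta,\boldsymbol\xi,\mathbf z)$, with $\mathbf z$ integral, such that

$$\bar\phi(\mathbf e)=\max_{\mathcal F}\mathbf e^\top\boldsymbol\zeta\quad\text{for all }\mathbf e.$$

The set $\mathcal F$ must be described by $q$ linear inequalities and any number of linear equations. Their coefficients may depend on $\mathcal A$ in any way, but not on the shock. By homogeneity, it is equivalent to require exactness only near $\mathbf e=\mathbf 0$.

The *size* of the formulation is $(q+1)J$, where $J$ is the number of feasible values of $\mathbf z$. A *linear* formulation has no integer variables, and then $J=1$. The program of ACK and the programs (5) and (6) are all formulations.

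An *extension* of a pattern adds non-target banks whose rows and columns are entirely known. It creates no unknown entry and leaves $\Sigma$ and $N$ unchanged. Thus (6) has size $O(Nn')$ on any extension with $n'$ banks.

THEOREM 3. *There is an absolute constant $C$ with the following property. Fix a rational $\eta\ge0$ and any pattern on $n$ banks with $N\ge16$. Put $r=\lfloor\log_2N\rfloor$.*

*(a) Some extension by at most $Cn^4+r^{C\sqrt r}$ banks carries data satisfying Assumption 1 for which every formulation has size at least $Nr^{-C\sqrt r}$.*

*(b) Given the pattern and a Boolean circuit with at most $r$ inputs, a randomized polynomial-time procedure constructs an extension, data, and a shock satisfying Assumption 1. If the circuit is unsatisfiable, then $\overline\Phi_i(\mathbf x)\le w_i$. If it is satisfiable, then $\overline\Phi_i(\mathbf x)>w_i$ with probability at least $1/2$.*

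In the proof, the added banks recover the routing from the losses they receive and then evaluate a circuit on it. Because they increase $m$, there is no conflict with Theorem 1. Since $r^{C\sqrt r}=N^{o(1)}$, Theorems 2 and 3 give the following classification.

COROLLARY 2. *Let $\mathfrak P$ be a class of patterns closed under extension.*

*(a) All instances with patterns in $\mathfrak P$ have linear formulations of size polynomial in $n$ if and only if $N$ is bounded on $\mathfrak P$ by a polynomial in $n$. If $N$ is not so bounded, then for no $\varepsilon>0$ do all these instances have formulations of size $N^{1-\varepsilon}n^{O(1)}$.*

*(b) Suppose that, given $r$, a pattern in $\mathfrak P$ with $2^r\le N\le2^{r+o(r)}$ can be written down in time $2^{o(r)}$. Under SETH, for no $\varepsilon>0$ can (2) be computed on $\mathfrak P$ in time $N^{1-\varepsilon}$ times a polynomial in the input length.*

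REMARK 1. The row-wise hypothesis in Theorem 1 cannot be dropped. Take five banks with unit total liabilities, $\eta=0$, $\mathcal T=\{3,4,5\}$, and $i=3$. Allow only the entries $(1,2)$, $(1,4)$, $(2,3)$, $(2,4)$, $(5,2)$, and $(5,3)$ to be positive. Require rows 1, 2, 5 and also columns 2, 3, 4 to sum to $1/2$. Then $a_{12}=t$ and $a_{23}=1/2-t$, where $t$ ranges over $[0,1/2]$. For $0\le u\le1/2$,

$$\bar\phi(1,u)=\max_t\,(1/2-t)(u+t)=(1/2+u)^2/4.$$

This function is not piecewise linear, so it has no formulation of finite size.

## 6. Conclusion

Under row-wise uncertainty, the default set determines the worst-case impacts, so polyhedral problems need only one binary variable per bank. For the sets of ACK, a single ranking determines a worst-case network. The number of such networks is polynomial under complete reports from any set of banks. On classes closed under extension, it also determines exactly when small linear formulations exist.

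Several questions remain. The data in Theorem 3 are specially constructed and span many orders of magnitude, so realistic instances may be easier. We have not compared solver running times. A classification that allows upper bounds on exposures is open. Finally, Remark 1 shows that known interbank assets, which couple the rows, call for nonlinear or approximate methods.

## Endnotes

1. Equation numbers of ACK refer to their manuscript version. When $(j,i)\in\widetilde{\mathcal K}$, the lower bound $\ell_{ji}$ should be added inside the parentheses of their constraint (10). We work directly with (2), so this does not affect our results.

2. Ranked routings are the acyclic orientations, with one head per edge, of the hypergraph $\{W_j\}_{j\in\mathcal R}$. They index the vertices of its hypergraphic polytope (Benedetti et al. 2019).

# Online Supplement

## Appendix EC.1: Proofs for Sections 3 and 4

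### EC.1.1. Proof of Lemma 1

The right side of (4) is a $\gamma$-contraction in the $\ell_1$ norm, so (4) has a unique solution. For every $\boldsymbol\zeta$ feasible in (1),

$$\mathbf e^\top\boldsymbol\zeta\le(\mathbf s-g\mathbf A_{\mathcal V}^\top\mathbf s)^\top\boldsymbol\zeta=\mathbf s^\top(\boldsymbol\zeta-g\mathbf A_{\mathcal V}\boldsymbol\zeta)\le g\sum_{j\in\mathcal V}s_ja_{ji}.$$

Both inequalities are equalities for $\boldsymbol\zeta(\mathbf A,S)$.

To compute $\mathbf s$, use the method of Chandrasekaran (1970). Start with $S=\emptyset$. Maintain the vector $\mathbf s$ that vanishes outside $S$ and solves $(\mathbf I-g\mathbf A_S^\top)\mathbf s_S=\mathbf e_S$. While some $j\notin S$ has $e_j+g(\mathbf A_{\mathcal V}^\top\mathbf s)_j>0$, add $j$ to $S$.

Each step changes $\mathbf s$ by a positive multiple of a column of the new, nonnegative inverse. Hence $\mathbf s$ stays nonnegative and solves (4) at termination. There are at most $m$ steps, and each updates the inverse in $O(m^2)$ operations by block inversion. □

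### EC.1.2. Proof of Lemma 2

Put $\boldsymbol\zeta=\boldsymbol\zeta(\mathbf A,S)$. Then $\zeta_j\le h_j(\boldsymbol\zeta)$ on $S$. Suppose that this is strict for some $j\in S$. Replace row $j$ by a row attaining $h_j(\boldsymbol\zeta)$. The resulting matrix $\mathbf A'$ lies in $\mathcal A$, because $\mathcal A$ is row-wise.

Let $\boldsymbol\Delta=(\boldsymbol\zeta(\mathbf A',S)-\boldsymbol\zeta)_S$. Then

$$(\mathbf I-g\mathbf A'_S)\boldsymbol\Delta=(h_j(\boldsymbol\zeta)-\zeta_j)\mathbf 1_{\{j\}}.$$

The inverses of $\mathbf I-g\mathbf A'_S$ and $\mathbf I-g\mathbf A_S$ are entrywise at least $\mathbf I$, so $\Delta_j>0$. The two matrices differ only in row $j$. Hence $(\mathbf I-g\mathbf A_S)\boldsymbol\Delta=\kappa\mathbf 1_{\{j\}}$ for some $\kappa$, and $\Delta_j>0$ forces $\kappa>0$.

By (4), $\mathbf e_S=(\mathbf I-g\mathbf A_S)^\top\mathbf s_S$. Therefore

$$\phi(\mathbf e;\mathbf A')-\phi(\mathbf e;\mathbf A)\ge\mathbf e_S^\top\boldsymbol\Delta=\kappa s_j>0,$$

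which contradicts the choice of $\mathbf A$. Thus $\boldsymbol\zeta=H_S(\boldsymbol\zeta)$. □

### EC.1.3. Proof of Theorem 1

**Part (a).** Feasibility in (1) implies $\|\boldsymbol\zeta\|_\infty\le\gamma\max\{1,\|\boldsymbol\zeta\|_\infty\}$, so $\|\boldsymbol\zeta\|_\infty\le\gamma$. The feasible pairs $(\mathbf A,\boldsymbol\zeta)$ thus form a compact set, and a worst-case network exists. Its default set $S$ contains all $j$ with $e_j>0$. Lemmas 1 and 2 give $\bar\phi(\mathbf e)=\mathbf e^\top\boldsymbol\zeta^S$.

Conversely, for any $S$, the vector $\boldsymbol\zeta^S$ is feasible in (1) for a network whose rows attain $h_j(\boldsymbol\zeta^S)$. Hence $\mathbf e^\top\boldsymbol\zeta^S\le\bar\phi(\mathbf e)$.

**Part (b).** By (a), it suffices to show that $\mathbf z=\mathbf 1_S$ is feasible in (5) and forces $\boldsymbol\zeta=\boldsymbol\zeta^S$. All sums below run over $\mathcal V$.

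Take a feasible point with $\mathbf z=\mathbf 1_S$. Weak duality gives $g\mathbf d_j^\top\boldsymbol\lambda_j\ge h_j(\boldsymbol\zeta)$, so $\boldsymbol\zeta\ge H_S(\boldsymbol\zeta)$. Iterating the monotone contraction $H_S$ gives $\boldsymbol\zeta\ge\boldsymbol\zeta^S$.

Since $\mathcal A_j$ is bounded and nonempty, $\mathbf f_j\in u_j\mathcal A_j$ even when $u_j=0$. Also $u_j=0$ outside $S$. Hence $g\mathbf f_j^\top\hat{\boldsymbol\zeta}^S\le u_j\zeta_j^S$ for every $j\in\mathcal V$. Summing over $j$ yields

$$g\sum_jf_{ji}\le\sum_k\zeta_k^S\Big(u_k-g\sum_jf_{jk}\Big)\le\sum_k\zeta_k^S.\tag{EC.1}$$

The last inequality of (5) now gives $\sum_j\zeta_j\le\sum_j\zeta_j^S$, and so $\boldsymbol\zeta=\boldsymbol\zeta^S$.

For feasibility, take $\boldsymbol\zeta=\boldsymbol\zeta^S$. Choose a network $\mathbf A$ whose rows attain $h_j(\boldsymbol\zeta^S)$, and corresponding optimal dual vectors $\boldsymbol\lambda_j$. The first line of constraints holds on $S$ by strong duality. It holds outside $S$ because $h_j(\boldsymbol\zeta^S)\le\gamma<1$.

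Set $\mathbf u_S=(\mathbf I-g\mathbf A_S^\top)^{-1}\mathbf 1$ and $u_j=0$ elsewhere, and put $f_{jk}=u_ja_{jk}$. Then $\|\mathbf u\|_1\le m/(1-\gamma)$, so the second line holds. Both inequalities in (EC.1) are now equalities, which gives the third line. □

### EC.1.4. Proof of Theorem 2

**Step 1.** Take a maximizing set $S$ in Theorem 1(a). Order $\mathcal V$ by nonincreasing $\zeta_j^S$, and let $\sigma$ be the induced routing.

In (3), row $j$ is a fixed vector plus a distribution of $\tilde\beta_j$ over $U_j$. It attains $h_j(\boldsymbol\zeta^S)$ if the residual is placed where $\hat{\boldsymbol\zeta}^S$ is largest on $U_j$. This vector equals 1 at $i$, lies in $[0,\gamma]$ on $\mathcal V$, and vanishes at the other targets. So every row $j\in\mathcal V$ of $\mathbf A^\sigma$ attains $h_j(\boldsymbol\zeta^S)$.

It follows that $\boldsymbol\zeta^S$ is feasible for $\mathbf A^\sigma$, and $\phi(\mathbf e;\mathbf A^\sigma)\ge\bar\phi(\mathbf e)$. The reverse inequality holds for every routing, since $\mathbf A^\sigma\in\mathcal A$.

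**Step 2.** Given a partial routing, draw the arcs $\sigma(j)\to l$ for each assigned row $j$ and each $l\in W_j\setminus\{\sigma(j)\}$. The partial routing extends to a ranked one exactly when this graph is acyclic. Indeed, an inducing order must respect all arcs, and any topological order supplies an extension.

Assign the rows in a fixed order by backtracking, keeping the graph acyclic. For the next row $j$, a choice $l\in W_j$ creates a cycle exactly when a nonempty path leads from $W_j$ to $l$. One graph search finds all such $l$ in time $O(m^2)$.

Every node of the search tree leads to a member of $\Sigma$, so the tree has at most $mN+1$ nodes. Applying Lemma 1 at each leaf gives $O(Nn^3)$ operations in total.

**Step 3.** Program (6) is the disjunctive construction of Balas (1998). If $\mu_\sigma=0$, then $\gamma<1$ forces $\boldsymbol\xi^\sigma=\mathbf 0$. Otherwise the constraints say that $\boldsymbol\xi^\sigma/\mu_\sigma$ is feasible in (1) for $\mathbf A^\sigma$. Thus $\boldsymbol\zeta$ ranges over the convex hull of these $N$ feasible sets, and Step 1 identifies the optimal value. □

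### EC.1.5. Proof of Corollary 1

We may assume $\mathcal R\ne\emptyset$. For $\sigma\in\Sigma$, list its image $l_1,\dots,l_t$ in an order that induces it. The list determines $\sigma$, since $\sigma(j)$ is its first member in $W_j$. If all lists have length at most $\tau$, then padding by repetition gives $N\le m^\tau$.

Choose $j_k$ with $\sigma(j_k)=l_k$. These rows are distinct. For $k'<k$, the entry $(j_k,l_{k'})$ is known, and so it is interior or diagonal.

(a) Column $l_1$ has at least $t-2$ interior entries. Hence $t\le d+2$.

(b) The banks $l_1,\dots,l_{t-1}$ are distinct members of a set of at most $d+1$ banks determined by $j_t$. Such a set has at most $3(d+1)!$ sequences of distinct members. There are at most $m^2$ choices of $(j_t,l_t)$.

(c) Row $j_k$ has at least $k-2$ interior entries. Hence $(t-1)(t-2)/2\le d$, and $t\le\sqrt{2d}+2$.

(d) By the count in (c) and a union bound, a list of length at least $t$ exists with probability at most $m^{2t}\pi^{(t-1)(t-2)/2}$. This tends to zero for $t=\lceil5\log m/\log(1/\pi)\rceil$. □

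### EC.1.6. Proof of Proposition 1

The next lemma supplies balance sheets for all our hard instances.

LEMMA EC.1. *Suppose that every $\mathbf A\in\mathcal A$ is connected and that all entries of $g\mathbf A$ are at most $1/(5n)$. With $\bar p_j=w_j=1$ for all $j$, Assumption 1 holds for every $\mathbf A\in\mathcal A$ whenever $\|\mathbf x-\mathbf w\|_\infty\le1/(2g)$.*

*Proof.* We have $\gamma\le1/5$ and $c_j=2-\sum_ka_{kj}\ge2-1/(5g)$. Thus $c_j\ge w_j$ and $c_j-\eta/g\ge1+4/(5g)$. □

Since $\bar\phi$ is positively homogeneous, any question of the form "$\bar\phi(\mathbf e)>t$" can then be written as "$\overline\Phi_i(\mathbf x)>w_i$" with an admissible shock. One scales $(\mathbf e,t)$ down and puts $x_i=w_i-t$.

We adapt the standard covering reduction for facility location (see Cornuéjols et al. 1990). Let $F_1,\dots,F_k$ be nonempty subsets of a set with $m_0$ elements. Let $\tau$ be the least size of a set that meets all of them. Create one bank for each $F_j$, one for each element, and one target. Put $\epsilon=1/(10gn)$.

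Set bank $j$ has links to the elements of $F_j$, with $\beta_j=(|F_j|+1)\epsilon$ and $e_j=1$. Element bank $l$ has one link, to the target, with $\beta_l=\epsilon$. Its excess shock is $e_l=-g\epsilon(n_l+1)$, where $n_l$ is the number of sets containing $l$. The target owes no bank. Lemma EC.1 applies.

Under a routing $\sigma$, equation (4) gives $s_l=g\epsilon(|\sigma^{-1}(l)|-1)^+$. Therefore

$$\phi(\mathbf e;\mathbf A^\sigma)=(g\epsilon)^2\big(k-|\sigma(\mathcal R)|\big).$$

By Theorem 2, $\bar\phi(\mathbf e)$ is the maximum of this expression over routings, which is $(g\epsilon)^2(k-\tau)$.

Sets of size two give the vertex cover problem, and hence NP-hardness. Cygan et al. (2016) prove that, under SETH, for every $\varepsilon>0$ there is a constant bound on the set sizes for which $\tau$ cannot be computed in time $O(2^{(1-\varepsilon)m_0})$. With bounded set sizes, $k$ is polynomial in $m_0$. Applying their result with $\varepsilon/2$ proves the second claim. □

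## Appendix EC.2: Proofs for Section 5

### EC.2.1. Computing with Fully Reporting Banks

For $\sigma\in\Sigma$, $j\in\mathcal R$, and $l\in W_j$, let $z_{jl}(\sigma)$ be 1 if $\sigma(j)=l$ and 0 otherwise. For $l\in\mathcal V$, put $y_l(\sigma)=|\sigma^{-1}(l)|$.

A *positive program* with input $\mathbf y\in\mathbb R^{\mathcal V}$ is a list of gates

$$v_t=\Big(\theta_t+\sum_{l\in\mathcal V}\omega_{lt}y_l+\sum_{t'<t}\omega'_{t't}v_{t'}\Big)^+,\qquad t=1,\dots,L,$$

with weights in $\{0,1,2\}$ and real offsets $\theta_t$. Its value is $P(\mathbf y;\boldsymbol\theta)=\sum_{t\in O}v_t$, where $O$ is a designated set of output gates. We always include an unused first gate with weight 1 on every input. It serves only to make the networks below connected.

LEMMA EC.2. *For any Boolean circuit of size $L_0$ on the variables $z_{jl}$, there is a positive program with $O(m^3+L_0)$ gates with the following property. For every $\sigma\in\Sigma$, on input $\mathbf y(\sigma)$, designated gates equal the outputs of the circuit at $\mathbf z(\sigma)$. The program can be constructed in polynomial time.*

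*Proof.* Let $\mathcal R_l=\{j\in\mathcal R\mid l\in W_j\}$. Starting from $\mathbf z^0=\mathbf 0$, define for $t=1,\dots,m$ the gates

$$z^t_{jl}=\Big(y_l+1-|\mathcal R_l|+\sum_{j'\in\mathcal R_l\setminus\{j\}}\ \sum_{l'\in W_{j'}\setminus\{l\}}z^{t-1}_{j'l'}\Big)^+.$$

Write $\mathbf z=\mathbf z(\sigma)$. Each row of $\mathbf z$ sums to one, so on input $\mathbf y(\sigma)$,

$$z^t_{jl}=\Big(z_{jl}-\sum_{j'\in\mathcal R_l\setminus\{j\}}\ \sum_{l'\in W_{j'}\setminus\{l\}}\big(z_{j'l'}-z^{t-1}_{j'l'}\big)\Big)^+.\tag{EC.2}$$

By induction, $\mathbf 0\le\mathbf z^t\le\mathbf z$.

Fix an order that induces $\sigma$. We claim that $z^t_{jl}=z_{jl}$ whenever $l$ is among the first $t$ banks. A summand in (EC.2) with $z_{j'l'}=0$ vanishes by the bounds just proved. If $z_{j'l'}=1$, then row $j'$ chose $l'$ although $l$ was available. So $l'$ precedes $l$, and the summand vanishes by induction on $t$. This proves the claim, and hence $\mathbf z^m=\mathbf z$.

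The complement $1-z_{jl}=\sum_{l'\ne l}z_{jl'}$ takes one more gate. We now use the standard device of carrying every bit $u$ together with its complement $\bar u$. Negation swaps the pair. The conjunction of $u$ and $v$ is $(u+v-1)^+$, and its complement is $\bar u+(u+\bar v-1)^+$. Constants are obtained from offsets. These operations simulate the circuit. □

LEMMA EC.3. *Fix the weights and output gates of a positive program with $L$ gates. Let $\rho=1/(10(n+L))$ and $0<\delta\le\rho$. On the extension by $L$ banks, there are a set (3) satisfying the hypotheses of Lemma EC.1 and an affine map $\boldsymbol\theta\mapsto\mathbf e(\boldsymbol\theta)$ such that, for all $\boldsymbol\theta$,*

$$\Big|\frac{\bar\phi(\mathbf e(\boldsymbol\theta))}{\delta\rho^{L+1}}-\max_{\sigma\in\Sigma}P(\mathbf y(\sigma);\boldsymbol\theta)\Big|\le10n^2\delta\rho^{-L-1}.\tag{EC.3}$$

*Proof.* Here $n$ and $\mathcal V$ refer to the original pattern, and all amounts are stated for the matrix $g\mathbf A$.

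Among the original banks, set the known entries to 0 and the lower bounds to $\delta^2$. Give residual $\delta$ to the rows in $\mathcal R$, and residual $\delta^2$ to every other row with an unknown entry. Add one bank for each gate, with the following known entries:

- from $l\in\mathcal V$ to gate $t$: $\omega_{lt}\rho^t$;
- from gate $t'$ to gate $t>t'$: $\omega'_{t't}\rho^{t-t'}$;
- from gate $t\in O$ to bank $i$: $\rho^{L+1-t}$;
- from each target to each gate: $\rho$.

All other new entries are zero. These choices determine the row sums. Every entry is at most $2\rho=1/(5(n+L))$. The first gate and the liabilities of the targets make every network connected. So Lemma EC.1 applies to the extension.

Set $e_l=1$ for $l\in\mathcal V$, and $e_t=\rho^t(\delta\theta_t-\sum_l\omega_{lt})$ for gate $t$. Fix $\sigma\in\Sigma$ and consider (4) for $\mathbf A^\sigma$. The gates owe nothing to $\mathcal V$, so

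$$s_l=1+\delta\sum_{j:\,\sigma(j)=l}s_j+\delta^2\sum_{j\in\mathcal V:\,(j,l)\in\widetilde{\mathcal K}}s_j,\qquad l\in\mathcal V.$$

The coefficients of the $s_j$ sum to at most $2n\delta\le1/5$. Hence $1\le s_l\le2$, and in turn $s_l-1\le4n\delta$. Writing $s_l=1+\delta\tilde y_l$, we obtain

$$0\le\tilde y_l-y_l(\sigma)\le4n^2\delta+2n\delta\le6n^2\delta.$$

Substitution in (4) shows, by induction on $t$, that gate $t$ has $s_t=\delta\rho^tv_t(\tilde{\mathbf y})$. The gates therefore contribute exactly $\delta\rho^{L+1}P(\tilde{\mathbf y};\boldsymbol\theta)$ to the indirect shock in Lemma 1. The banks in $\mathcal V$ contribute at most $4n\delta^2$ directly, since $ga^\sigma_{ji}\le2\delta^2$ and $s_j\le2$.

The weights entering a gate sum to at most $1/\rho$. By induction, replacing $\tilde{\mathbf y}$ with $\mathbf y(\sigma)$ changes $v_t$ by at most $6n^2\delta\rho^{-t}$. As $L\le1/\rho$, it changes $P$ by at most $6n^2\delta\rho^{-L-1}$. Add the two errors, maximize over $\sigma$, and apply Theorem 2 to obtain (EC.3). □

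### EC.2.2. Proof of Theorem 3

**Step 1: Hashing the routings.** We use random hashing as in Valiant and Vazirani (1986). For $r'\le r$, let $\psi$ be a uniformly random affine map over $\mathbb F_2$ from the variables $z_{jl}$ to $\{0,1\}^{r'}$. Its values at distinct points are uniform and pairwise independent.

Fix $\mathbf b\in\{0,1\}^{r'}$, and let $Y$ count the $\sigma\in\Sigma$ with $\psi(\mathbf z(\sigma))=\mathbf b$. Then $\mathsf EY=\mu:=N2^{-r'}\ge1$ and $\mathsf EY^2\le\mu+\mu^2$. By the Cauchy-Schwarz inequality,

$$\mathsf P(Y>0)\ge\mu/(1+\mu)\ge1/2.\tag{EC.4}$$

Since $r\le\log_2m!\le m^2$, the map $\psi$ has a circuit of size $O(m^4)$.

**Step 2: Proof of (b).** Let the given circuit have $r'$ inputs. Compose it with $\psi$ and apply Lemma EC.2, taking its output as the only output gate. Then $\max_\sigma P=0$ if the circuit is unsatisfiable. If it is satisfiable, (EC.4) gives $\max_\sigma P=1$ with probability at least $1/2$.

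Apply Lemma EC.3 with $\delta=\rho^{L+1}/(40n^2)$. The error in (EC.3) is at most $1/4$, so $\max_\sigma P=1$ exactly when $\bar\phi(\mathbf e)>\delta\rho^{L+1}/2$. All numbers have polynomial bit length. The rescaling after Lemma EC.1 completes the proof of (b).

**Step 3: The instance for (a).** Take $r'=r$. By (EC.4), some $\psi$ maps the ranked routings onto a set $B$ with $|B|\ge2^{r-1}$. After translating $\psi$, we may assume $\mathbf 0\in B$.

Put $\nu=\lceil\sqrt r\rceil$. Following Kwan et al. (2022, Section 3), define

$$M(\mathbf u,\mathbf b)=\prod_{k=0}^{\lfloor r/\nu\rfloor}(\mathbf u^\top\mathbf b-k\nu)^2,\qquad\mathbf u\in\{0,1\}^r,\ \mathbf b\in B.$$

This entry is positive exactly when $\nu$ does not divide $\mathbf u^\top\mathbf b$.

Let $\mathbf o(\mathbf b)\in\{0,1\}^D$ list all multilinear monomials in $\mathbf b$ of degree at most $2\sqrt r+2$, together with their complements. Then $D=r^{O(\sqrt r)}$. The vectors $\mathbf o(\mathbf b)$ are distinct, and each has $D/2$ ones. Expanding the product gives vectors $\mathbf m_{\mathbf u}$ with $M(\mathbf u,\mathbf b)=\mathbf m_{\mathbf u}^\top\mathbf o(\mathbf b)$.

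Use Lemma EC.2 to compute $\mathbf o(\psi(\mathbf z(\sigma)))$. Append the output gates $(\vartheta_k-1+o_k)^+$ for $k=1,\dots,D$. They equal $\vartheta_ko_k$ when $\boldsymbol\vartheta\in[0,1]^D$. The program has $L=O(n^4)+r^{O(\sqrt r)}$ gates.

Apply Lemma EC.3, letting only $\boldsymbol\vartheta$ vary, and put $F_\delta(\boldsymbol\vartheta)=\bar\phi(\mathbf e(\boldsymbol\vartheta))/(\delta\rho^{L+1})$. As $\delta\downarrow0$,

$$F_\delta(\boldsymbol\vartheta)\to F(\boldsymbol\vartheta):=\max_{\mathbf b\in B}\boldsymbol\vartheta^\top\mathbf o(\mathbf b)\quad\text{uniformly on }[0,1]^D.$$

Suppose that for every $\delta\in(0,\rho]$ this instance has a formulation of size at most an integer $Q$. It suffices to prove that $Q\ge2^rr^{-O(\sqrt r)}$.

**Step 4: Recovering $M$ from the formulations.** For $\mathbf b\in B$, put $\boldsymbol\vartheta^{\mathbf b}=(\mathbf 1+\mathbf o(\mathbf b))/3$. At this interior point, $\mathbf b$ is the unique maximizer in $F$. So $F(\boldsymbol\vartheta)=\boldsymbol\vartheta^\top\mathbf o(\mathbf b)$ on a ball around $\boldsymbol\vartheta^{\mathbf b}$ that does not depend on $\delta$.

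Choose a point of the formulation that is optimal for $\mathbf e(\boldsymbol\vartheta^{\mathbf b})$, and let $\boldsymbol\zeta^{\mathbf b}$ be its first component. The affine function

$$\ell_\delta^{\mathbf b}(\boldsymbol\vartheta)=\mathbf e(\boldsymbol\vartheta)^\top\boldsymbol\zeta^{\mathbf b}/(\delta\rho^{L+1})$$

is at most $F_\delta$ everywhere and equals it at $\boldsymbol\vartheta^{\mathbf b}$. Hence the affine function $\ell_\delta^{\mathbf b}(\boldsymbol\vartheta)-\boldsymbol\vartheta^\top\mathbf o(\mathbf b)$ is at most $o(1)$ on the ball and at least $-o(1)$ at its center. Its central value and its gradient therefore tend to zero, so it tends to zero everywhere.

Fix $\kappa>0$ so small that $\boldsymbol\vartheta_{\mathbf u}=\frac12\mathbf 1-\kappa\mathbf m_{\mathbf u}$ lies in $[0,1]^D$ for all $\mathbf u$. Then $\boldsymbol\vartheta_{\mathbf u}^\top\mathbf o(\mathbf b)=D/4-\kappa M(\mathbf u,\mathbf b)$. Since $M\ge0$ and $M(\mathbf u,\mathbf 0)=0$, we have $F(\boldsymbol\vartheta_{\mathbf u})=D/4$. Consequently,

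$$M_\delta(\mathbf u,\mathbf b):=F_\delta(\boldsymbol\vartheta_{\mathbf u})-\ell_\delta^{\mathbf b}(\boldsymbol\vartheta_{\mathbf u})\to\kappa M(\mathbf u,\mathbf b).$$

**Step 5: Factorization.** This is the argument of Yannakakis (1991). Group the columns $\mathbf b$ by the integer component of the chosen point. Within a group, all chosen points lie in one nonempty polyhedron with $q$ inequalities.

For each $\mathbf u$, the affine function $\bar\phi(\mathbf e(\boldsymbol\vartheta_{\mathbf u}))-\mathbf e(\boldsymbol\vartheta_{\mathbf u})^\top\boldsymbol\zeta$ is nonnegative on that polyhedron. By Farkas' lemma, it equals there a nonnegative combination of the constant 1 and the $q$ slacks. Within the group, the coefficients depend only on $\mathbf u$ and the slacks only on $\mathbf b$.

Thus $M_\delta$ is a sum of at most $(q+1)J\le Q$ nonnegative matrices of rank at most one. Each summand is entrywise at most $M_\delta$, so the summands stay bounded as $\delta\downarrow0$. Passing to a subsequence shows that $M$ is also a sum of $Q$ such matrices.

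**Step 6: Counting.** We use Corollary 3.5 of Sgall (1999), as stated in Theorem 3.3 of Kwan et al. (2022). Let $1\le k<\nu\le r$ and $B_1,B_2\subset\{0,1\}^r$. If $\mathbf u^\top\mathbf b$ takes only $k$ values modulo $\nu$ on $B_1\times B_2$, then

$$|B_1||B_2|\le2^{r+k+r\mathrm H(k/r)},$$

where $\mathrm H$ is the binary entropy function.

The support of each summand in Step 5 is a product set on which $\mathbf u^\top\mathbf b\not\equiv0\pmod\nu$. At most $\nu-1\le\sqrt r\le r/2$ residues occur, so this support has at most $2^rr^{O(\sqrt r)}$ entries.

For $\mathbf b\ne\mathbf 0$, pair the vectors $\mathbf u$ by flipping one fixed coordinate in the support of $\mathbf b$. In each pair, at least one inner product is not divisible by $\nu$. Thus $M$ has at least $2^{r-1}(2^{r-1}-1)$ positive entries. The $Q$ supports cover them, so $Q\ge2^rr^{-O(\sqrt r)}$.

Since $N<2^{r+1}$, part (a) holds for some $\delta$ once $C$ is a sufficiently large absolute constant. □

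### EC.2.3. Proof of Corollary 2

(a) If $N$ is polynomially bounded, use (6). Otherwise $\mathfrak P$ contains a sequence of patterns with $\log N/\log n\to\infty$. Their extensions from Theorem 3(a) belong to $\mathfrak P$ and have the same $N$. They have $n'=N^{o(1)}$ banks and require size $N^{1-o(1)}$. This eventually exceeds $N^{1-\varepsilon}(n')^k$ for all fixed $\varepsilon>0$ and $k$, which proves both remaining claims.

(b) Given a $k$-SAT formula on $r$ variables, construct the assumed pattern and apply Theorem 3(b) twice independently. The two instances have length $2^{o(r)}$. An algorithm with the stated running time would decide satisfiability with error at most $1/4$ in time $2^{(1-\varepsilon)r+o(r)}$, for every $k$. This contradicts SETH. □
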